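\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathrm{P}}
\newcommand{\G}{{\tt G}}
\newcommand{\eps}{\epsilon}
\newcommand{\bs}{{\bar s}}
\newcommand{\ac}{\alpha_{\rm c}}
\newcommand{\ag}{\alpha_{\rm g}}
\newcommand{\lev}{\mathsf{r}}
\newcommand{\opA}{\mathsf{A}}
\newcommand{\opB}{\mathsf{B}}
\newcommand{\opS}{\mathsf{S}}
\newcommand{\inn}{\mathrm{in}}
\newcommand{\out}{\mathrm{out}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Finite-Length Scaling for Individual LDPC Codes:\\ From Standard to Multi-Edge Type Ensembles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine, to leading order, the waterfall curve of a typical individual LDPC code under belief propagation on the binary erasure channel. The code is drawn from a multi-edge type ensemble with finitely many node types, whose threshold is due to a single interior critical point satisfying a non-degeneracy condition. The curve is a Gaussian tail. Its center depends on the graph and is itself asymptotically Gaussian. We give explicit expressions for both variances. Their sum governs the ensemble average, so we also extend the formula of Amraoui, Montanari and Urbanke for the scaling parameter to such multi-edge type and protograph ensembles. For standard ensembles with degrees at least two, threshold below one and a single positive critical point, the individual curves concentrate around the average on the scale of the waterfall if and only if the ensemble is regular.
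\end{abstract}

\section{Introduction}

This paper is about the waterfall region of low-density parity-check (LDPC) codes under belief propagation (BP) on the binary erasure channel (BEC). Background and notation can be found in \cite{RU}. Amraoui, Montanari, Richardson and Urbanke \cite{AMRU} studied the probability of a large decoding failure at $\eps=\eps^*-z/\sqrt n$, averaged over a standard ensemble with threshold $\eps^*$. They showed that it tends to $Q(z/\alpha)$, where $Q$ is the Gaussian tail function and $\alpha$ is determined by a large system of differential equations. Amraoui, Montanari and Urbanke \cite{AMU} derived an explicit expression for $\alpha$ from the variance of the BP messages and used it to optimize degree distributions. One step of that derivation was left unproved. Nozaki, Kasai and Sakaniwa \cite{NKS} later confirmed the expression by solving the differential equations.

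The correction of order $n^{-1/6}$ was established by Dembo and Montanari \cite{DM} for left-regular ensembles with Poisson check degrees. Szczegot \cite{Sz} extended it to irregular left degrees, and to general Markov chains whose mean path touches one face of a polytope at a time. In both works the parameters come from differential equations. The message-variance recipe of \cite{AMU} has been applied to quantized decoders \cite{EMU} and to turbo-like ensembles \cite{And}. For multi-edge type ensembles, Hinton and Wilson \cite{HW} solved the mean evolution of the peeling decoder. Scaling laws for spatially coupled protographs were proposed and tested numerically in \cite{SBO}.

Two questions remain. The first is posed in \cite{AMU}: derive the scaling law for general multi-edge type and protograph ensembles, with parameters that are easy to compute. Here the decoder runs out of degree-one checks of all edge types at once, so one is no longer dealing with the exit of a single coordinate. The second arises because the results above describe ensemble averages, whereas one transmits with a single code. The usual concentration theorem \cite{RU} does not resolve a window of width $n^{-1/2}$. Moreover, once the graph is fixed, the residual degree distribution is no longer a Markov chain.

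We answer both questions to leading order, for ensembles with a single interior critical point that is non-degenerate in the sense of assumptions (A1)--(A3) below. First, we prove the averaged scaling law for these ensembles, with an explicit $\alpha$. Second, we show that a typical graph $\G$ has the waterfall curve
\[
Q\bigl(\sqrt n\,(\eps(\G)-\eps)/\ac\bigr)+o(1),\qquad\text{where}\quad
\sqrt n\,(\eps(\G)-\eps^*)\Rightarrow N(0,\ag^2),\qquad \alpha^2=\ac^2+\ag^2,
\]
and we compute the channel part $\ac$ and the graph part $\ag$. To our knowledge the second result is new for standard ensembles as well. For them, $\ag>0$ as soon as the ensemble is irregular. The parameter of \cite{AMU} is then strictly larger than that of almost every code in the ensemble.

Several ingredients of the proof come from earlier work. Driving the peeling decoder of \cite{Luby} by independent labels on the sockets follows Janson and Luczak \cite{JL}. The equivalence of parallel peeling and BP is discussed in \cite{SBO}. Counting graphs with prescribed message statistics is used in \cite{BC,CCKS}, and a central limit theorem for local statistics of the one-type configuration model is proved in \cite{BR}. Running independent experiments on one graph is a standard way to obtain conditional limits; see \cite{Rod} for a recent use in bootstrap percolation.

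Section \ref{sec:law} states the scaling law. Section \ref{sec:det} reduces decoding failure to a statistic of finitely many BP iterations and deduces the law. The covariance of this statistic, which is the most technical point, is computed in Section \ref{sec:cov}. We begin with two numerical illustrations, which are not used in the proofs.

\subsection{Examples}

\begin{example}[An Optimized Irregular Ensemble]
The optimization in \cite{AMU} produces the pair
\begin{align*}
\lambda(x)&=0.0739196x+0.657891x^2+0.268189x^{12},\\
\rho(x)&=0.390753x^4+0.361589x^5+0.247658x^9 .
\end{align*}
Numerically, it has a single critical point $y^*\approx0.781$, with $\eps^*\approx0.5421$ and $\alpha\approx0.631$. Corollary \ref{cor:std} gives $\ac\approx0.629$ and $\ag\approx0.05$. Thus the slope of the average curve is nearly right for individual codes, while their centers are scattered by about $7\%$ of the width of the waterfall.
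\end{example}

\begin{example}[A Repeat-Accumulate Type Ensemble]
Let each check node have one edge to a punctured variable node of degree three, and two edges to transmitted variable nodes of degree two. Let $x$ be the erasure probability of the messages leaving the transmitted nodes. It determines all the other message probabilities, and the nonzero fixed points of density evolution satisfy $(1-\eps)/\eps=x(1-x)(2-x)^2$. The right side has a unique maximum on $[0,1]$, at $x=(7-\sqrt{17})/8$, so that $\eps^*\approx0.6174$. Corollary \ref{cor:proto} gives $\alpha=\ac\approx0.578$ and $\ag=0$.
\end{example}

\section{Scaling Law for $\Prob^W_{\rm B}(\G,\eps)$ and $\Prob^W_{\rm b}(\G,\eps)$}
\label{sec:law}

We first describe the ensembles and our assumptions. We then state the results, and finally collect two facts about the critical point.

\subsection{Density Evolution}

A multi-edge type ensemble has $m$ edge types and finitely many node types $\theta$. Each node type is a transmitted variable, a punctured variable, or a check. There are $nL_\theta$ nodes of type $\theta$. Here $n$ is the number of transmitted bits, and it runs through the lengths for which these counts are integers.

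The \emph{class} $s=s(h)$ of a socket $h$ consists of its edge type and its side (variable or check). We write $\bs$ for the class of the same edge type on the other side. A node of type $\theta$ has $d_{\theta,s}$ sockets of class $s$, with $d_\theta\ne0$. There are $ne_s$ sockets of class $s$, where $e_s=e_\bs>0$; we also write $e_i$ for this number if the edge type is $i$. The graph $\G$ is obtained by matching the classes $s$ and $\bs$ uniformly at random, independently for each edge type. Vectors indexed by classes are written as pairs, variable side first. For a probability $x$ we put $\bar x=1-x$.

Let $I^\ell_h$ and $O^\ell_h$ be the erasure indicators of the messages entering and leaving a node through socket $h$ at time $\ell$. They equal one at time zero, and the message entering at $h$ is the one leaving through its partner. The update rule is $O_h^{\ell+1}=\varphi_h(I^\ell)$, where
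\[
\varphi_h(I)=\chi\prod_{h'\ne h}I_{h'}\ \ \text{(variable node)},\qquad
\varphi_h(I)=1-\prod_{h'\ne h}(1-I_{h'})\ \ \text{(check node)}.
\]
The products run over the other sockets of the node. For a transmitted node, $\chi$ indicates a channel erasure. For all other nodes $\chi=1$.

Put $\eps_\theta=\eps$ for transmitted types and $\eps_\theta=1$ otherwise. Define
\[
\Lambda((y,\bar x);\eps)=\sum_\theta L_\theta\,\eps_\theta\,(y,\bar x)^{d_\theta}=L(y;\eps)+R(\bar x),
\]
where $L$ collects the variable types and $R$ the check types. Let $r=(y,x)$ list the erasure probabilities of the messages entering each class. Density evolution reads $r^{\ell+1}(\eps)=T(r^\ell(\eps);\eps)$, with $r^0=\one$ and
\[
T(r;\eps)=\Bigl(\bigl(1-\partial_iR(\bar x)/e_i\bigr)_{i\le m},\ \bigl(\partial_iL(y;\eps)/e_i\bigr)_{i\le m}\Bigr).
\]
The map $T$ is nondecreasing in all its arguments.

Let $\eps^*\in(0,1)$ and let $r^*=(y^*,x^*)$ be a fixed point of $T(\cdot\,;\eps^*)$. Put $\nu^*=L(y^*;\eps^*)$ and $t=(y^*,\bar x^*)$, and fix $\gamma\in(0,1)$. Let $S$ be the symmetric matrix whose only nonzero entries are $S_{s\bs}=e_s$, and let $M=\nabla^2\Lambda(t;\eps^*)$. The Jacobian of $T(\cdot\,;\eps^*)$ at $r^*$ is $J=S^{-1}M$. We assume the following.
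\begin{itemize}
\item[(A1)] $r^*\in(0,1)^{2m}$.
\item[(A2)] The pair $(r^*,\eps^*)$ is the only solution of $T(r;\eps)=r$ in $[0,1]^{2m}\times[0,\eps^*]$ with $L(y;\eps)\ge\gamma\nu^*$.
\item[(A3)] The kernel of $S-M$ is spanned by one vector $w=(u,v)\ge0$, and $\kappa:=u\cdot\nabla_y\partial_\eps L(y^*;\eps^*)>0$.
\end{itemize}
The first two conditions say that the threshold is due to a single interior critical point. The third says that there is only one critical direction and that the channel acts on it. The matrix $J$ may be reducible, as happens with variable nodes of degree one. No condition on the curvature of $T$ is needed.

\subsection{Waterfall Region}

The scaling parameters involve one more fixed point, which describes two independent transmissions over the same graph. Let $p$, with $0\le p\le t$, solve
\begin{equation}\label{eq:p}
p=t-S^{-1}\bigl(\nabla\Lambda(t;\eps^*)-\nabla\Lambda(p;\eps^{*2})\bigr),
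\end{equation}
and put $\tilde M=\nabla^2\Lambda(p;\eps^{*2})$. By Lemma \ref{lem:two}, $p$ exists and is unique, and $S-\tilde M$ is invertible. Set
\[
\omega=(u,-v),\qquad \Delta=\sum_ie_iu_iv_i,\qquad
\Gamma=\sum_\theta L_\theta\Bigl(\eps^*_\theta\,t^{d_\theta}\sum_s d_{\theta,s}w_s/t_s\Bigr)^2 ,
\]
and define
\begin{align}
\alpha^2&=\kappa^{-2}\Bigl(\Delta+\sum_ie_i(u_ix_i^*-v_i\bar y_i^*)^2-\Gamma\Bigr),\label{eq:alpha}\\
\ac^2&=\kappa^{-2}\Bigl(\omega^TS(\tilde M-S)^{-1}S\omega-\Delta\Bigr),\qquad \ag^2=\alpha^2-\ac^2 .\label{eq:alphac}
\end{align}

We say that decoding \emph{fails} if BP, run to completion, leaves at least $n\gamma\nu^*$ variable nodes erased. For a fixed graph, let $\Prob^W_{\rm B}(\G,\eps)$ be the probability of failure. Let $n\Prob^W_{\rm b}(\G,\eps)$ be the expected number of variable nodes left erased, counted only in case of failure. Let $\eps(\G)$ be the smallest $\eps$ with $\Prob^W_{\rm B}(\G,\eps)=1/2$, or $\eps^*$ if there is none.

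\begin{theorem}[Scaling Law for Individual Codes]\label{thm}
Let $\G$ be drawn from a multi-edge type ensemble satisfying (A1)--(A3). Then $\ac^2\ge\eps^*(1-\eps^*)$ and $\ag^2\ge0$, and the following hold as $n\to\infty$.
\begin{itemize}
\item[(i)] In probability,
\[
\sup_{\eps\in[0,1]}\Bigl|\Prob^W_{\rm B}(\G,\eps)-Q\Bigl(\frac{\sqrt n\,(\eps(\G)-\eps)}{\ac}\Bigr)\Bigr|\to0 .
\]
\item[(ii)] $\sqrt n\,(\eps(\G)-\eps^*)$ converges in distribution to $N(0,\ag^2)$.
\item[(iii)] For $\eps=\eps^*-z/\sqrt n$ with $z$ fixed,
\[
\E\,\Prob^W_{\rm B}(\G,\eps)\to Q(z/\alpha),\qquad
\E\bigl|\Prob^W_{\rm b}(\G,\eps)-\nu^*\Prob^W_{\rm B}(\G,\eps)\bigr|\to0 .
\]
\end{itemize}
\end{theorem}

The expressions simplify for the two most common families. As in \cite{AMU}, a critical point of a standard ensemble is a point where $y-1+\rho(1-\eps^*\lambda(y))$ vanishes together with its derivative.

\begin{corollary}[Standard Ensembles]\label{cor:std}
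Suppose that $\mathrm{LDPC}(n,\lambda,\rho)$ has bounded degrees, all at least two, threshold $\eps^*<1$, and a single critical point $y^*>0$. Then Theorem \ref{thm} applies for every $\gamma\in(0,1)$, the value (\ref{eq:alpha}) is that of \cite[Lemma 1]{AMU}, and
\[
\ac^2=\frac{1}{L'(1)\,\lambda(y^*)^2\rho'(\bar x^*)}\cdot\frac{(1-q_1)(1-q_2)}{1-q_1q_2},\qquad
q_1=\frac{\eps^*\lambda'(p_1)}{\lambda'(y^*)},\quad q_2=\frac{\rho'(p_2)}{\rho'(\bar x^*)} .
\]
Here $L'(1)$ is the average variable degree, and $(p_1,p_2)$ is the unique solution in $[0,y^*]\times[0,\bar x^*]$ of
\[
p_1=2y^*-1+\rho(p_2),\qquad p_2=1-2x^*+\eps^{*2}\lambda(p_1).
\]
Moreover, $\ag=0$ if and only if both $\lambda$ and $\rho$ are monomials.
\end{corollary}

\begin{corollary}[Protographs]\label{cor:proto}
Assume (A1)--(A3). Suppose that each socket class occurs in only one node type, as is the case for protograph ensembles. Then $\ag=0$ and
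\[
\alpha^2=\ac^2=\kappa^{-2}\sum_ie_iu_iv_i\,(y_i^*-x_i^*).
\]
\end{corollary}

Discussion: Given the threshold, the parameters require only one fixed point iteration and linear algebra in dimension $2m$. Statement (i) survives conditioning on any set of graphs whose probability is bounded away from zero, and hence any expurgation of this kind. The theorem is a leading-order result. We make no claim about the shift of order $n^{-2/3}$ discussed in \cite{AMRU,AMU}, or about ensembles with several critical points at the threshold.

\subsection{The Critical Point}

From now on (A1)--(A3) are in force, and $r^\ell$ stands for $r^\ell(\eps^*)$. By (A3), the range of $J-\mathrm{Id}$ is the orthogonal complement of $Sw$. Also, $w^TS\,\partial_\eps T(r^*;\eps^*)=\kappa$.

\begin{lemma}[One-Sided Drift]\label{lem:crit}
We have $r^\ell\downarrow r^*$, and $J$ has spectral radius one. As $r\to r^*$,
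\[
w^TS\,(T(r;\eps^*)-r)\le o\bigl(|T(r;\eps^*)-r|\bigr).
\]
\end{lemma}

\begin{IEEEproof}
The sequence $r^\ell$ decreases to the largest fixed point, which is $r^*$ by (A2). Suppose that the spectral radius of $J$ exceeds one, and let $w'\ge0$ be a Perron eigenvector. Then $T(r^*+\delta w';\eps^*)\ge r^*+\delta w'$ for small $\delta>0$. This follows by Taylor expansion on the support of $w'$, and by monotonicity elsewhere. Iterating $T$ gives a larger fixed point, which is impossible.

The map $\Xi(r,\eps)=T(r;\eps)-r$ has surjective derivative at $(r^*,\eps^*)$, because $\kappa\ne0$. For $r$ near $r^*$ it therefore has a zero $(r',\eps')$ within $O(|\Xi(r,\eps^*)|)$ of $(r,\eps^*)$. By (A2), $\eps'\ge\eps^*$. The gradient of $w^TS\,\Xi$ at $(r^*,\eps^*)$ is $(0,\kappa)$. Hence $w^TS\,\Xi(r,\eps^*)=\kappa(\eps^*-\eps')+o(|\Xi(r,\eps^*)|)$.
\end{IEEEproof}

The following change of variables makes the two kinds of nodes look alike. Put $(\iota_h,o_h)=(I_h,O_h)$ at variable sockets and $(\iota_h,o_h)=(1-I_h,1-O_h)$ at check sockets. Every node then obeys the rule $o_h=\chi\prod_{h'\ne h}\iota_{h'}$, and $\iota=1-o$ across an edge.

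\begin{lemma}[Two Transmissions]\label{lem:two}
Equation (\ref{eq:p}) has a unique solution with $0\le p\le t$, and iterating (\ref{eq:p}) from $t$ converges to it. The spectral radius of $S^{-1}\tilde M$ is smaller than one. If $\iota_h,\iota'_h$ are the limiting messages of two independent transmissions at $\eps^*$ over the same infinite computation tree, then $p_{s(h)}=\E[\iota_h\iota'_h]$.
\end{lemma}

\begin{IEEEproof}
By the node rule, the numbers $\E[\iota_h\iota_h']$ solve (\ref{eq:p}). They lie in $[t_s^2,t_s]$, since the two messages are i.i.d.\ given the tree. The right side of (\ref{eq:p}) is nondecreasing in $p\ge0$ and is at most $t$ at $p=t$. So the iteration decreases to the largest solution in $[0,t]$. Call it $p$; it is strictly positive. Thus $\tilde M\le M$, and the two matrices have the same zero entries. Since $\Lambda$ has nonnegative coefficients and is affine in $\eps$, equation (\ref{eq:p}) gives
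\begin{equation}\label{eq:convex}
(S-\tilde M)(t-p)\ge\eps^*(1-\eps^*)\,\nabla\partial_\eps\Lambda(t).
\end{equation}

The spectral radius of $S^{-1}\tilde M$ is at most one. Suppose it equals one, and take a nonzero $w'\ge0$ with $(S-\tilde M)w'=0$. The vectors supported on the support of $w'$ form a subspace that is invariant under $S^{-1}\tilde M$, and hence under $J$. As $Jw'\ge w'$, the restriction of $J$ to this subspace has Perron eigenvalue one. By (A3), the support of $w$ is contained in that of $w'$, and so $w'\cdot\nabla\partial_\eps\Lambda(t)>0$. Multiplying (\ref{eq:convex}) by $w'$ gives a contradiction.

Finally, any solution $p'\in[0,t]$ satisfies $0\le p-p'\le S^{-1}\tilde M(p-p')$. This forces $p'=p$.
\end{IEEEproof}

\section{Analytic Determination of $\alpha$ and $\ac$}
\label{sec:det}

We proceed in two steps. First we construct a statistic of the first $\ell$ iterations, state its two properties, and derive Theorem \ref{thm} from them. Then we prove the first property, namely that the statistic predicts failure.

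\subsection{A Statistic of the Messages}

For coefficient vectors $b,c$ with $c_s=c_\bs$, let
\[
\Psi(r;\eps)=\sum_se_sr_s\bigl(b_sT_\bs(r;\eps)-\tfrac12c_sr_\bs\bigr).
\]
For the choice $b^*_s=w_s/r_s^*$, $c^*_s=b^*_s+b^*_\bs$, we have $\nabla_r\Psi(r^*;\eps^*)=(M-S)w=0$.

The gradients at $r^*$ of the functions $r_sT_\bs(r;\eps^*)$ and $r_sr_\bs$ span $\mathbb R^{2m}$. Indeed, a vector $\delta$ orthogonal to all of them satisfies $J\delta=\delta$ and $\delta_sr^*_\bs+\delta_\bs r^*_s=0$ for all $s$. The first condition makes $\delta$ a multiple of $w\ge0$, and the second then gives $\delta=0$. For large $\ell$ we can therefore choose $(b^\ell,c^\ell)\to(b^*,c^*)$ so that the corresponding function $\Psi_\ell$ satisfies
\begin{equation}\label{eq:stat}
\nabla_r\Psi_\ell(r^\ell;\eps^*)=0 .
\end{equation}
Summing over all sockets of $\G$, define
\[
X_\ell=\sum_h\Bigl(b^\ell_{s(h)}I_h^\ell\varphi_h(I^\ell)-\tfrac12c^\ell_{s(h)}I^\ell_hO^\ell_h\Bigr),\qquad
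\hat X_\ell=\frac{X_\ell-\E X_\ell}{\sqrt n}.
\]

\begin{lemma}[Failure Criterion]\label{lem:fail}
Let $\eps=\eps^*-z/\sqrt n$ with $z$ fixed. For every $\eta>0$,
\[
\lim_{\ell\to\infty}\limsup_{n\to\infty}\Bigl(\Prob\{\text{failure},\ \hat X_\ell<\kappa z-\eta\}+\Prob\{\text{no failure},\ \hat X_\ell>\kappa z+\eta\}\Bigr)=0 .
\]
On the event of failure, the number of variable nodes left erased is $n\nu^*+o_P(n)$.
\end{lemma}

\begin{lemma}[Covariance]\label{lem:cov}
Use the same random graph for $k$ independent transmissions, with parameters $\eps^*-z_j/\sqrt n$, $j\le k$. As $n\to\infty$, the $k$ copies of $\hat X_\ell$ converge jointly, with all moments, to a centered Gaussian vector. Its variances $\mathcal V_\ell$ and covariances $\tilde{\mathcal V}_\ell$ do not depend on the $z_j$. As $\ell\to\infty$,
\[
\mathcal V_\ell\to\kappa^2\alpha^2,\qquad \tilde{\mathcal V}_\ell\to\kappa^2\ag^2 .
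\]
\end{lemma}

Lemma \ref{lem:cov} is proved in Section \ref{sec:cov}.

\begin{IEEEproof}[Proof of Theorem \ref{thm}]
We have $\tilde{\mathcal V}_\ell=\lim_n\operatorname{Var}\E[\hat X_\ell\mid\G]$, so $0\le\ag^2\le\alpha^2$. Put $P_n(z)=\Prob^W_{\rm B}(\G,\eps^*-z/\sqrt n)$. Then $\E\prod_{j\le k}P_n(z_j)$ is the probability that $k$ independent transmissions over $\G$ all fail. Let $\zeta,\zeta_1,\dots,\zeta_k$ be independent standard Gaussians. For nonzero $z_j$, Lemmas \ref{lem:fail} and \ref{lem:cov} give
\[
\E\prod_jP_n(z_j)\to\Prob\{\ag\zeta+\ac\zeta_j>z_j\text{ for all }j\}=\E\prod_jP(z_j),
\]
where $P(z)=\Prob\{\ag\zeta+\ac\zeta_1>z\mid\zeta\}$. The $z_j$ may be repeated, and all variables are bounded. Hence the finite-dimensional distributions of $P_n$ at nonzero points converge to those of $P$.

Let $N$ be the number of channel erasures. For a fixed graph, the derivative in $\eps$ of the probability of an event $\mathcal F$ is $\E[\one_{\mathcal F}(N-n\eps)]/(\eps\bar\eps)$. For $\eps\to\eps^*$, its absolute value is at most
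\[
\E[(N-n\eps)_+]/(\eps\bar\eps)=(1+o(1))\sqrt{n/(2\pi\eps^*\bar\eps^*)} .
\]
So $P$ is almost surely Lipschitz on the nonzero rationals, with constant $(2\pi\eps^*\bar\eps^*)^{-1/2}$. It follows that $\ac^2\ge\eps^*\bar\eps^*$ and $P(z)=Q((z-\ag\zeta)/\ac)$.

By Skorokhod's representation we may assume that $P_n\to P$ almost surely at all nonzero rationals. The $P_n$ are monotone, and $P$ decreases continuously and strictly from one to zero. The convergence is therefore uniform, and $\sqrt n(\eps^*-\eps(\G))\to\ag\zeta$. This proves (i), (ii) and the first part of (iii). The second part of (iii) follows from the last claim of Lemma \ref{lem:fail}.
\end{IEEEproof}

\subsection{Relation Between $X_\ell$ and Decoding Failure}

We now prove Lemma \ref{lem:fail}. Throughout, $\eps=\eps^*-z/\sqrt n$, and ``w.h.p.'' means with probability tending to one.

\subsubsection{Generating the graph}
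Given binary inputs $I$, call a socket $h$ \emph{blocked} if $I_h\varphi_h(I)=1$. At a variable node, all sockets are blocked if $\chi$ and all inputs equal one, and none is blocked otherwise. At a check node, the sockets with input one are blocked if there are at least two of them, and none is blocked otherwise. The blocked set is thus increasing in $I$, and
\begin{equation}\label{eq:closure}
\text{the blocked set is unchanged when inputs at unblocked sockets are set to zero.}
\end{equation}

Sample the channel, and give the sockets independent uniform labels $\tau_h\in(0,1)$. For $r\in[0,1]^{2m}$ let $I_h(r)=\one\{\tau_h<r_{s(h)}\}$. We build the matching step by step, while updating a vector $\lev$ of \emph{levels} that starts at $\one$. A socket is \emph{active} if it is unmatched and not blocked under $I(\lev)$. To \emph{serve} an active socket of class $\bs$, match it to the unmatched socket of class $s$ with the largest label, and lower $\lev_s$ to that label.

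We work in rounds. A round serves, class by class, the sockets that were active at its start and are still unmatched. We \emph{skip} a socket of class $\bs$ if $\lev_s\le\delta_0$. When nothing can be served we stop, and complete the matching uniformly. The constant $\delta_0>0$ is chosen so that, for $r\in[0,1]^{2m}$,
\begin{equation}\label{eq:delta0}
\|T(r;\eps^*)-r\|_\infty\le2\delta_0\ \text{ and }\ L(y;\eps^*)\ge\gamma\nu^*-\delta_0\quad\Longrightarrow\quad\min_sr_s>2\delta_0 .
\end{equation}
This is possible by (A1), (A2) and compactness.

At all times, unmatched sockets have input one and matched sockets are not blocked. By (\ref{eq:closure}), the blocked set is the one obtained by giving input one exactly to the unmatched sockets. It is therefore determined by the channel and the partial matching. By induction, given the past matches and levels, the labels of the unmatched sockets are independent and uniform below their levels. Hence each partner is chosen uniformly, and $\G$ has the correct law. Moreover, if $U$ sockets of class $s$ are unmatched, the step multiplies $\lev_s$ by the maximum of $U$ uniform variables, independently of the past. So the successive values of $\lev_s\lev_\bs$ can be realized as the decreasing order statistics of a uniform sample of size $ne_s$.

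As long as nothing has been skipped, after $\ell$ rounds
\begin{equation}\label{eq:BP}
h\text{ is unmatched}\iff I_h^\ell O_h^\ell=1,\qquad h\text{ is blocked}\iff I^\ell_h\varphi_h(I^\ell)=1 .
\end{equation}
Indeed, the first statement implies the second by (\ref{eq:closure}), because $\varphi_h(I^\ell)=O_h^{\ell+1}\le O_h^\ell$. The next round leaves unmatched exactly the edges with both ends blocked, and this is the first statement for $\ell+1$. If sockets are skipped, the same induction and monotonicity give the implications from right to left. In particular, every variable node left erased by BP is blocked when we stop. The converse holds if nothing was skipped.

\subsubsection{The noise}
Under $I(r)$, the number of blocked sockets of class $s$ is a sum of independent contributions of the nodes. Write it as
\[
H_s(r)=ne_sr_sT_\bs(r;\eps)+\sqrt n\,G_s(r).
\]
Likewise, the number of blocked variable nodes is $nL(y;\eps)+O_P(\sqrt n)$, uniformly in $r$. The number of unmatched sockets of class $s$ is
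\[
U_s=ne_s\lev_s\lev_\bs+\sqrt n\,K_s(\lev_s\lev_\bs),
\]
where $K_s=K_\bs$ is the centered empirical process of the uniform sample above.

We use Donsker's theorem in the following form \cite{VW}. The empirical process of i.i.d.\ uniform points in a cube, indexed by boxes, has supremum $O_P(1)$, and its modulus of continuity at scale $\delta$ tends to zero in probability as $n\to\infty$ and then $\delta\to0$. Each $G_s$ and $K_s$ is a finite linear combination of such processes, and so has the same properties. No independence between them is needed.

The largest spacing of a uniform sample is $O_P(\log n/n)$, and levels below $\delta_0$ are never lowered. So w.h.p.\ all levels stay above $\delta_0/2$, and the largest change of a level in one step is $O_P(\log n/n)$.

The number of active sockets of class $\bs$ is
\begin{equation}\label{eq:active}
U_s-H_\bs(\lev)=ne_s\lev_\bs\Bigl(\lev_s-T_s(\lev;\eps)-\frac{W_s(\lev)}{\sqrt n}\Bigr)\ge0,\qquad
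W_s(r)=\frac{G_\bs(r)-K_s(r_sr_\bs)}{e_sr_\bs}.
\end{equation}
We first prove the lemma with $\hat X_\ell$ replaced by
\[
Y=w^TS\,W(r^*)=\sum_s\bigl(b^*_sG_s(r^*)-\tfrac12c^*_sK_s(r_s^*r_\bs^*)\bigr).
\]

\subsubsection{The first rounds}
For fixed $\ell$, w.h.p.\ nothing is skipped in the first $\ell$ rounds, and the levels after these rounds satisfy
\begin{equation}\label{eq:levels}
\lev^\ell=r^\ell+O_P(n^{-1/2}).
\end{equation}
We argue by induction, noting that $r^\ell_s\ge r_s^*>2\delta_0$. Let $U,H_s,H_\bs$ be the counts for one edge type at the start of a round. They are all of order $n$. Say that class $\bs$ is served first. Its $U-H_\bs$ steps multiply $\lev_s$ by $H_\bs/U+O_P(n^{-1/2})$. The remaining sockets of class $s$ form a uniform subset, so a fraction $1-H_s/U+O_P(n^{-1/2})$ of them is still to be served. This multiplies $\lev_\bs$ by $H_s/U+O_P(n^{-1/2})$. Since $H_\bs/U=T_s(\lev;\eps^*)/\lev_s+O_P(n^{-1/2})$, and likewise for $H_s/U$, the round maps $\lev$ to $T(\lev;\eps^*)+O_P(n^{-1/2})$.

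\subsubsection{Failure implies $Y\ge\kappa z-o_P(1)$}
When we stop, for each $s$ either $\lev_s\le\delta_0$ or (\ref{eq:active}) vanishes. Together with the inequality in (\ref{eq:active}), this gives $\|T(\lev;\eps^*)-\lev\|_\infty\le2\delta_0$ w.h.p. In case of failure, at least $n\gamma\nu^*$ variable nodes are blocked. Then (\ref{eq:delta0}) applies, outside an event of vanishing probability. So nothing was skipped and no socket is active, which means that
\[
T(\lev;\eps)-\lev=-W(\lev)/\sqrt n .
\]
By (A2) and compactness, $\lev=r^*+o_P(1)$. This proves the last claim of the lemma. It also gives
\[
\sqrt n\,\bigl(T(\lev;\eps^*)-\lev\bigr)=z\,\partial_\eps T(r^*;\eps^*)-W(r^*)+o_P(1).
\]
Multiplying by $w^TS$ and applying Lemma \ref{lem:crit}, we get $\kappa z-Y\le o_P(1)$.

\subsubsection{$Y>\kappa z+\eta$ implies failure}
We construct a barrier that the levels cannot cross. Let $\sigma=(Y-\kappa z)/(w^TS\one)$, so that $\sigma>\sigma_0:=\eta/(w^TS\one)$ on the event considered. By the description of the range of $J-\mathrm{Id}$, there is a vector $\xi=O_P(1)$ with
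\[
(J-\mathrm{Id})\xi+W(r^*)-z\,\partial_\eps T(r^*;\eps^*)=\sigma\one .
\]
The point $r^\circ=r^*+\xi/\sqrt n$ satisfies
\[
T(r^\circ;\eps)+W(r^*)/\sqrt n=r^\circ+\sigma\one/\sqrt n+O_P(1/n).
\]
Choose a small box $\mathcal B$ around $r^*$. Outside an event of arbitrarily small limiting probability, $\|W-W(r^*)\|_\infty\le\sigma_0/2$ on $\mathcal B$. Monotonicity and (\ref{eq:active}) then give the following implication, valid at every step:
\begin{equation}\label{eq:barrier}
\lev\in\mathcal B,\ \text{ and }\lev_{s'}\ge r^\circ_{s'}\text{ for all $s'$ on which $T_s$ depends}
\quad\Longrightarrow\quad\lev_s\ge r_s^\circ+\frac{\sigma_0}{3\sqrt n}.
\end{equation}

Fix $\ell$ with $r^\ell$ in the interior of $\mathcal B$. We claim that $\lev^\ell\ge r^\circ$ w.h.p. For coordinates with $r^\ell_s>r_s^*$ this follows from (\ref{eq:levels}). For coordinates with $r_s^j=r_s^*$, where $j\le\ell$, we use induction on $j$. There are none for $j=0$. Near $r^*$, the function $T_s$ is strictly increasing in each variable on which it depends. So $r^j_s=r^*_s$ forces $r^{j-1}_{s'}=r^*_{s'}$ for all these variables, and (\ref{eq:barrier}) completes the induction.

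After round $\ell$, each step lowers one level by $o_P(n^{-1/2})$, uniformly over the steps. By (\ref{eq:barrier}) and induction on the steps, $r^\circ\le\lev\le\lev^\ell$ until we stop. Nothing is skipped, and at least $n\nu^*-o_P(n)$ variable nodes stay blocked. Thus decoding fails.

\subsubsection{Replacing $Y$ by $\hat X_\ell$}
By (\ref{eq:BP}), w.h.p.
\[
X_\ell=n\Psi_\ell(\lev^\ell;\eps)+\sqrt n\sum_s\bigl(b_s^\ell G_s(\lev^\ell)-\tfrac12c^\ell_sK_s(\lev^\ell_s\lev^\ell_\bs)\bigr).
\]
A neighborhood of fixed depth in $\G$ is within $O(1/n)$ of the computation tree in total variation. Hence $\E X_\ell=n\Psi_\ell(r^\ell(\eps);\eps)+O(1)$. Both $\lev^\ell$ and $r^\ell(\eps)$ are within $O_P(n^{-1/2})$ of $r^\ell$, so by (\ref{eq:stat}) the two values of $n\Psi_\ell$ differ by $O_P(1)$. Since $r^\ell\to r^*$ and $(b^\ell,c^\ell)\to(b^*,c^*)$, equicontinuity shows that $\hat X_\ell-Y\to0$ in probability, as $n\to\infty$ and then $\ell\to\infty$. This proves Lemma \ref{lem:fail}.

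\section{Message Covariance}
\label{sec:cov}

We first derive a covariance formula for a general class of message statistics, at a fixed number of iterations. We apply it to $X_\ell$ and then let $\ell\to\infty$. The corollaries are proved at the end.

\subsection{A Covariance Formula}

Fix $\ell$ and the $k$ transmissions of Lemma \ref{lem:cov}. The \emph{record} sent through a socket has $\ell+1$ entries. The first is a tag, which is constant unless we say that it is the type of the sending node. The others are the $k$ messages at times $1,\dots,\ell$. The first $j+1$ entries of the outgoing record $\out_h$ depend on the other incoming records $\inn_{h'}$ only through their first $j$ entries. In particular, each graph and channel realization admits exactly one consistent assignment of records.

Let $\mu_s$ be the law of the record entering class $s$ on the computation tree. Its support does not depend on the channel parameters in $(0,1)$. It contains every record that occurs on a finite graph, as one sees by unrolling the graph. The \emph{configuration} of a node lists its channel outputs and its incoming records. Under the \emph{reference law} these are independent, and $\inn_h\sim\mu_{s(h)}$. For a uniformly chosen socket of class $s$, the pair $(\inn_h,\out_h)$ then has law $\mu_s\otimes\mu_\bs$. Below, expectations of node and socket functions refer to the reference law at $\eps^*$, and $h$ denotes such a random socket of class $s$.

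For functions $Z=(Z_\theta)$ of the configuration, and functions $g=(g_s)$ of $(\inn,\out)$, define
\[
\langle Z,Z'\rangle=\sum_\theta L_\theta\E[Z_\theta Z'_\theta],\qquad\langle g,g'\rangle=\sum_se_s\E[g_sg'_s].
\]
Let $\opA g$ be the sum of $g$ over the sockets of a node. Its adjoint is $(\opA^*Z)_s=\E[Z\mid\inn_h,\out_h]$. We also use the self-adjoint operators $\opS$ and $\opB=\opA^*\opA-\mathrm{Id}$, given by
\[
(\opS g)_s(\inn,\out)=g_\bs(\out,\inn),\qquad
(\opB g)_s=\E\Bigl[\sum_{h'\ne h}g_{s(h')}(\inn_{h'},\out_{h'})\Bigm|\inn_h,\out_h\Bigr].
\]

Consider a statistic $X=\sum_{\rm nodes}Z+\frac12\sum_{\rm sockets}E+\text{const}$. We call it \emph{balanced} if $Z$ has mean zero for each type, $\E[Z\mid\inn_h]=0$ for each class, and $E=\opS E$ has mean zero in each of its two arguments. Let $D$ be $\opA^*Z+E$ minus its average over the incoming record.

\begin{lemma}[Gaussian Limit]\label{lem:clt}
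The numbers of nodes with each type and configuration, centered and divided by $\sqrt n$, converge with all moments to a Gaussian vector whose law does not depend on the $z_j$. For balanced statistics $X$ and $X'$,
\begin{equation}\label{eq:covformula}
\lim_{n\to\infty}\frac{\operatorname{Cov}(X,X')}n=\langle Z,Z'\rangle-\tfrac12\langle E,E'\rangle+\sum_{j\ge0}\langle D,(\opS\opB)^j\opS D'\rangle ,
\end{equation}
and the sum is finite.
\end{lemma}

\begin{IEEEproof}
Prescribe all configurations, so that for each edge type $i$ the two sides agree on the number $N_{i,\pi}$ of edges carrying each pair $\pi$ of records. The matching is consistent with them with probability $\prod_i\bigl(\prod_\pi N_{i,\pi}!\bigr)/(ne_i)!$. Sum over the configurations with given counts, and multiply and divide by $\prod_h\mu_{s(h)}(\inn_h)$. An admissible count vector is seen to have probability exactly
\begin{equation}\label{eq:mult}
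\frac{\prod_\theta\mathrm{Mult}_\theta}{\prod_i\mathrm{Mult}_i}.
\end{equation}
Here $\mathrm{Mult}_\theta$ is the multinomial probability of the counts of type $\theta$ under the reference law, and $\mathrm{Mult}_i$ is that of $(N_{i,\pi})_\pi$ under $\mu_s\otimes\mu_\bs$. In this identity the laws are taken at the actual channel parameters. They converge to the laws at $\eps^*$.

Write each count as its reference mean times $1+\xi/\sqrt n$. By Stirling's formula, uniformly for bounded $\xi$, expression (\ref{eq:mult}) is a constant depending on $n$ times $\exp(-\frac12\mathcal Q(\xi,\xi)+o(1))$, where
\[
\mathcal Q(\xi,\xi')=\langle\xi,\xi'\rangle-\tfrac12\langle\opA^*\xi,\opA^*\xi'\rangle .
\]
Admissibility is a system of linear equations with fixed integer coefficients, and the reference means satisfy it. Near these means, the admissible counts are thus the points of a coset of a fixed lattice. After rescaling they fill out, with constant density, the space
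\[
\mathcal H=\{\xi:\ \E\xi_\theta=0\text{ for all }\theta,\ \ \opA^*\xi=\opS\opA^*\xi\}.
\]

Changing one channel output, or switching two edges of the same type, changes each count by $O(1)$. The true means are within $O(1)$ of the reference means. Azuma's inequality therefore gives $\xi$ uniformly sub-Gaussian tails. Every limit law is thus a probability measure on $\mathcal H$ with density proportional to $e^{-\mathcal Q/2}$. So $\mathcal Q$ is positive definite on $\mathcal H$, and the first claim follows.

In the limit, $X$ corresponds to the linear form $\mathcal L(\xi)=\langle Z,\xi\rangle+\frac12\langle E,\opA^*\xi\rangle$, and $X'$ to the analogous form $\mathcal L'$. Their covariance is $\mathcal L(\xi')$, where $\xi'\in\mathcal H$ solves $\mathcal Q(\xi',\cdot)=\mathcal L'$ on $\mathcal H$. We now find $\xi'$.

Let $\mathcal I_j$ be the space of socket functions with zero conditional mean given $\out$ and the first $j$ entries of $\inn$. Then $\mathcal I_{\ell+1}=\{0\}$, and $\opS\opB\,\mathcal I_j\subset\mathcal I_{j+1}$. To see the inclusion, consider the term $h'$ in $\opB g$. Condition on the node type, the channel, all incoming records other than $\inn_{h'}$, and the first $j$ entries of $\inn_{h'}$. The term has conditional mean zero, while $\inn_h$ and the first $j+1$ entries of $\out_h$ are determined.

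Since $X'$ is balanced, $\opS(\opA^*Z'+E')\in\mathcal I_0$. Hence
\[
g=\sum_{j\ge0}(\opS\opB)^j\opS(\opA^*Z'+E')
\]
is a finite sum of elements of $\mathcal I_0$, and $\opS g=\opA^*Z'+E'+\opB g$. Put $\xi'=Z'+\opA g$. It has mean zero for each type, and $\opA^*\xi'=g+\opS g-E'$. So $\xi'\in\mathcal H$, and substitution gives $\mathcal Q(\xi',\xi)=\mathcal L'(\xi)$ for all $\xi\in\mathcal H$. Therefore the covariance is
\[
\mathcal L(\xi')=\langle Z,Z'\rangle-\tfrac12\langle E,E'\rangle+\langle\opA^*Z+E,g\rangle .
\]
Functions of $\out$ alone are orthogonal to $\mathcal I_0$, so we may replace $\opA^*Z+E$ by $D$. Since $(\opS\opB)^j\opS$ is self-adjoint and $\opS D\in\mathcal I_0$, we may then replace $\opA^*Z'+E'$ by $D'$.
\end{IEEEproof}

\subsection{Finite Number of Iterations}

Lemma \ref{lem:clt} gives the Gaussian limit in Lemma \ref{lem:cov}. It remains to compute $\mathcal V_\ell$ and $\tilde{\mathcal V}_\ell$. In sums over the sockets $h$ of a node we write $s$ for $s(h)$. Put $\hat I_h=I_h^\ell-r_s^\ell$, $\hat O_h=O^\ell_h-r^\ell_\bs$ and $\Phi=\sum_hb^\ell_sI_h^\ell\varphi_h(I^\ell)$. Every outgoing message is also an incoming one, so $X_\ell$ has the form above with
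\begin{equation}\label{eq:ZE}
Z=\Phi-\sum_hc^\ell_sr^\ell_\bs I_h^\ell-(\text{its mean for the type}),\qquad E_s=-c_s^\ell\hat I\hat O .
\end{equation}
A function of binary inputs is affine in each of them; let $\partial_h$ denote the slope in input $h$. By (\ref{eq:stat}), $e_s\E[\partial_hZ]=\partial_s\Psi_\ell(r^\ell;\eps^*)=0$. Thus $X_\ell$ is balanced, and
\[
D_s=\hat I\,\psi_s(\out),\qquad\psi_s=\E[\partial_h\Phi-c_s^\ell O^\ell_h\mid\out_h],\qquad\E\psi_s=0 .
\]

\subsubsection{One transmission}
Take $k=1$. If $O_h^\ell=0$, then $\varphi_h(I^\ell)=0$, and so $\partial_h\Phi=0$ by (\ref{eq:closure}). Only one record has $O^\ell_h=1$, namely the one erased at all times. Thus $\psi_s$ vanishes at all records but one and has mean zero. Hence $D=0$, and
\begin{equation}\label{eq:V1}
\mathcal V_\ell=\langle Z,Z\rangle-\tfrac12\langle E,E\rangle .
\end{equation}

\subsubsection{Two transmissions}
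Take $k=2$, and mark the second transmission with a prime. For $h\ne h'$ let $\Pi^i_{hh'}=\partial_{h'}\varphi_h(I^i)$. This equals $\chi$ times the product of $\iota^i$ over the remaining sockets, so it is symmetric in $h,h'$. Define
\[
M^{i,j}_{ss'}=e_s\,\E\sum_{h'\ne h:\ s(h')=s'}\Pi^i_{hh'}\Pi'^{\,j}_{hh'},\qquad a^{(i)}_s=e_s\E[\psi_sO'^{\,i}_h].
\]
We claim that, for $j\le\ell$,
\[
(\opS\opB)^j\opS D'=f^j(\inn)\,O'^{\,\ell-j}+(\text{a function of }\inn),
\]
where the functions $f^j$ have mean zero and are given by
\[
f^0_\bs=\psi'_s,\qquad f^{j+1}_\bs=\E\Bigl[\sum_{h'\ne h}\Pi'^{\,\ell-j-1}_{hh'}f^j_{s(h')}(\inn_{h'})\Bigm|\out_h\Bigr].
\]
This follows by induction. The message $O'^{\,\ell-j}_{h'}$ depends on $\inn_h$ only through $I_h'^{\,\ell-j-1}$, with slope $\Pi'^{\,\ell-j-1}_{hh'}$, and $\opS\opB$ maps functions of $\inn$ to functions of $\inn$.

Similarly, $O_h^i$ is affine in $I_{h'}^{i-1}$ with slope $\Pi^{i-1}_{hh'}$. So the vectors $F^{j,i}=(\E[f_s^jI_h^i])_s$ satisfy
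\[
F^{0,i}=S^{-1}a^{(i)},\qquad F^{j+1,i}=S^{-1}M^{i-1,\ell-j-1}F^{j,i-1}.
\]
Functions of $\inn$ are orthogonal to $D$. As $O'^{\,0}=1$, the terms of (\ref{eq:covformula}) with $j\ge\ell$ vanish. For $j<\ell$, the $j$-th term is
\begin{equation}\label{eq:path}
a^{(\ell-j)}\cdot F^{j,\ell}=(a^{(\ell-j)})^T\bigl(S^{-1}M^{\ell-1,\ell-j}\bigr)\bigl(S^{-1}M^{\ell-2,\ell-j+1}\bigr)\cdots\bigl(S^{-1}M^{\ell-j,\ell-1}\bigr)S^{-1}a^{(\ell-j)} .
\end{equation}

\subsection{The Limit $\ell\to\infty$}

On the infinite tree the messages converge almost surely. From now on $I,O,\Pi,\Phi,Z,E$ denote the limiting quantities, with coefficients $b^*,c^*$. By Lemma \ref{lem:two}, $M^{i,j}\to\tilde M$ as $i,j\to\infty$. By the same lemma there are a norm, a number $q<1$ and an integer $j_0$ such that $\|S^{-1}M^{i,j}\|\le q$ for all $i,j\ge j_0$. At most $2j_0$ factors in (\ref{eq:path}) have a smaller index, and all factors are bounded. So (\ref{eq:path}) is $O(q^j)$ uniformly in $\ell$. By dominated convergence,
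\begin{equation}\label{eq:V2}
\tilde{\mathcal V}_\ell\to\langle Z,Z'\rangle-\tfrac12\langle E,E'\rangle+a^T(S-\tilde M)^{-1}a,\qquad
a_s=e_s\E[(\partial_h\Phi-c_s^*O_h)O'_h].
\end{equation}

We evaluate this limit and that of (\ref{eq:V1}) together. To this end, let the primed transmission be either independent of the first or identical to it. Put $N=\tilde M$ in the first case and $N=M$ in the second. Put $K=S-N$ and $C_s=\operatorname{Cov}(I_h,I_h')$. For a vector $K\phi$ in the range of $K$, write $[K\phi]=\phi^TK\phi$; this is well defined because $K$ is symmetric. In the identical case $a=0$, since $\partial_h\Phi-c_s^*O_h$ has mean zero and vanishes when $O_h=0$. In both cases, therefore, the limit is
\[
\mathcal V=\langle Z,Z'\rangle-\tfrac12\langle E,E'\rangle+[a].
\]

\subsubsection{Removing the product terms}
From (\ref{eq:ZE}) and the values of $b^*,c^*$ we get $Z=Z_0+Z_1$, where
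\[
Z_0=\sum_h(w_sO_h-w_\bs I_h)-(\text{its mean for the type}),\qquad Z_1=\sum_hb^*_s\hat I_h\hat O_h .
\]
Note that $e_s\E[\partial_hZ_0]=((M-S)w)_s=0$. Put $a^0_s=e_s\E[\partial_hZ_0\,O'_h]$, $g_s=b^*_sC_s$ and $\Sigma=\sum_se_sb_s^{*2}C_sC_\bs$. Inputs at different sockets are independent, and $O_h,O'_h$ do not depend on the inputs at $h$. Expanding in these inputs gives
\begin{align*}
\langle Z_0,Z_1'\rangle=\langle Z_1,Z_0'\rangle&=g\cdot a^0,&
\langle Z_1,Z_1'\rangle&=\Sigma+g^TNg,\\
\tfrac12\langle E,E'\rangle&=\Sigma+g^TSg,&
a_s&=a^0_s+e_sb_s^*C_\bs+(Ng)_s-e_sc_s^*C_\bs .
\end{align*}
The last identity says that $a=a^0-Kg$. So $a^0$ is in the range of $K$, and $[a]=[a^0]-2g\cdot a^0+g^TKg$. All terms containing $g$ cancel, and
\begin{equation}\label{eq:gauge}
\mathcal V=\langle Z_0,Z_0'\rangle+[a^0].
\end{equation}

\subsubsection{Evaluation}
Up to a constant, $Z_0=\sum_h(\omega_so_h+\omega_\bs\iota_h)$. Since $M$ does not couple the two sides, $Mw=Sw$ becomes $M\omega=-S\omega$. For a random socket of class $s$ we have $\E o_h=\bar t_\bs$ and $\E[o_ho_h']=\bar t_\bs^{\,2}+C_\bs$. For $h\ne h'$ we have $o_h=\Pi_{hh'}\iota_{h'}$. Write $\omega t$ for the componentwise product.

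The $o$ terms contribute to $\langle Z_0,Z_0'\rangle$ the amount
\[
\sum_se_s\omega_s^2(\bar t_\bs^{\,2}+C_\bs)+(\omega t)^TN(\omega t)-\Gamma ,
\]
where $\Gamma$ comes from the means of the types. The $\iota$ terms contribute $\sum_se_s\omega_\bs^2C_s$. The cross terms contribute $2\sum_s\omega_\bs C_s(M\omega)_s=-2\sum_se_s\omega_\bs^2C_s$. The terms in $C$ cancel, and we obtain
\begin{equation}\label{eq:Z0}
\langle Z_0,Z_0'\rangle=\sum_se_s\omega_s^2\bar t_\bs^{\,2}+(\omega t)^TN(\omega t)-\Gamma .
\end{equation}
In the same way $a^0_s=(N(\omega t))_s+e_s\omega_\bs\bar t_\bs$, that is,
\begin{equation}\label{eq:a0}
a^0=S\omega-K(\omega t).
\end{equation}
Hence $[a^0]=[S\omega]-2(\omega t)^TS\omega+(\omega t)^TK(\omega t)$. Insert this and (\ref{eq:Z0}) into (\ref{eq:gauge}), and use $\omega^TS\omega=-2\Delta$:
\begin{align*}
\mathcal V&=\sum_se_s\omega_s^2\bar t_\bs^{\,2}+(\omega\bar t)^TS(\omega\bar t)-\omega^TS\omega-\Gamma+[S\omega]\\
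&=\sum_ie_i(u_ix_i^*-v_i\bar y_i^*)^2+2\Delta-\Gamma+[S\omega]
=\kappa^2\alpha^2+\Delta+[S\omega].
\end{align*}
In the identical case $S\omega=K(\omega/2)$, so $[S\omega]=-\Delta$ and $\mathcal V=\kappa^2\alpha^2$. In the independent case $[S\omega]=\omega^TS(S-\tilde M)^{-1}S\omega$, so $\mathcal V=\kappa^2(\alpha^2-\ac^2)$ by (\ref{eq:alphac}). This proves Lemma \ref{lem:cov}, and with it Theorem \ref{thm}.

\subsection{Protographs and Standard Ensembles}

\begin{IEEEproof}[Proof of Corollary \ref{cor:proto}]
The computation tree behind each socket is deterministic, so the messages of two independent transmissions are independent. Hence $\langle Z_0,Z_0'\rangle=0$ and $a^0=0$, and (\ref{eq:gauge}) gives $\ag=0$. By (\ref{eq:a0}), $(S-\tilde M)^{-1}S\omega=\omega t$. Therefore
\[
\kappa^2\ac^2=-\omega^TS(\omega t)-\Delta=\sum_ie_iu_iv_i(y_i^*+\bar x_i^*-1),
\]
as claimed.
\end{IEEEproof}

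\begin{IEEEproof}[Proof of Corollary \ref{cor:std}]
The function $y-1+\rho(1-\eps\lambda(y))$ is positive on $(0,1]$ for $\eps<\eps^*$. At $\eps^*$ it is nonnegative, and it is positive at $y=1$. So its positive zeros are critical points, and (A1) and (A2) hold. Since $\eps^*\lambda'(y^*)\rho'(\bar x^*)=1$, condition (A3) holds with $u=\rho'(\bar x^*)$ and $v=1$.

With $e=L'(1)$, we have $\kappa=eu\lambda(y^*)$, $\Delta=eu$, and
\begin{gather*}
\Gamma/e=u^2\eps^{*2}\bigl(\lambda(y^{*2})+y^{*2}\lambda'(y^{*2})\bigr)+\rho(\bar x^{*2})+\bar x^{*2}\rho'(\bar x^{*2}),\\
\omega^TS(\tilde M-S)^{-1}S\omega=eu\,\frac{2-q_1-q_2}{1-q_1q_2}.
\end{gather*}
Substituting into (\ref{eq:alpha}) and (\ref{eq:alphac}), with $\bar y^*=\rho(\bar x^*)$, gives the two formulas. For regular ensembles, $\ag=0$ by Corollary \ref{cor:proto}.

Now suppose that the side $\bs$ is irregular. We exhibit a statistic of the graph alone that is correlated with $X_\ell$. The other side, $s$, has a node type $\theta$ of degree $d\ge3$. Otherwise $y\mapsto1-\rho(1-\eps^*\lambda(y))$ would be convex or concave. As it vanishes at zero and is tangent to the diagonal at $y^*$, it would be the identity on $[0,y^*]$, which is excluded.

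Take $k=1$ and let the tag be the type of the sender. For records entering class $s$, put $f(\inn)=\E[I^\infty\mid\text{tag}]-r^*_s$, where $I^\infty$ is the limiting message on the tree. This function has mean zero. It is not constant, since $y^*,\bar x^*\in(0,1)$ and the sender has at least two possible degrees. So $F:=\E f^2>0$.

For $j\in\{2,3\}$, let $X'$ be the sum of $Z'=f(\inn_1)\cdots f(\inn_j)$ over the nodes of type $\theta$. It is balanced, with $E'=0$, and it depends only on $\G$. Here $D'_\bs=0$ and $D'_s=f(\inn)\psi'(\out)$ for some function $\psi'$. The tag sent by a node does not depend on its inputs, so $\opS\opB\opS D'$ is a function of $\inn$ alone. Only the first term of the sum in (\ref{eq:covformula}) remains. Expanding in the inputs as before, we find
\[
\lim_{\ell\to\infty}\lim_{n\to\infty}\frac{\operatorname{Cov}(X_\ell,X')}n
=L_\theta F^{j-1}\Bigl(F\,\E[\partial_1\cdots\partial_j\Phi]+jB\,\E[\partial_2\cdots\partial_j\varphi_1]\Bigr).
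\]
The expectations on the right refer to type $\theta$, and $B=\lim_\ell\E[\psi_\bs f]$ does not depend on $j$.

The second expectation equals $\eps^*(y^*)^{d-j}$ at a variable node and $(-1)^j(\bar x^*)^{d-j}$ at a check node. The ratio of the first to the second is $b_s^*d$ and $b_s^*(j-dx^*)/\bar x^*$, respectively. In either case the limit is a nonzero multiple of an affine function of $j$ whose constant term is nonzero. It cannot vanish for both $j=2$ and $j=3$.

Finally, $\operatorname{Cov}(X_\ell,X')=\operatorname{Cov}(\E[X_\ell\mid\G],X')$, and $\operatorname{Var}X'=O(n)$ with a constant that does not depend on $\ell$. The Cauchy--Schwarz inequality gives $\lim_\ell\tilde{\mathcal V}_\ell>0$, that is, $\ag>0$.
\end{IEEEproof}

\end{document}
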